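# Bounded Linear Weights Suffice for the Convergence of Separable Stochastic Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The SepSA algorithm of Gan, Su and Chen trains the linear weights of a model by recursive least squares (RLS) and the remaining weights by stochastic gradient descent (SGD). Its convergence theorem assumes global smoothness, mean-square bounded iterates, a uniformly positive definite Hessian estimate, and a small gradient bias. We prove that, for bounded smooth features, the gradient at the last iterate of the unmodified algorithm tends to zero in probability on the event that the linear weights stay bounded. No eigenvalue or bias condition is needed. An example shows that without boundedness the expected gradient norm can tend to infinity. With forgetting and two simple safeguards, we also prove almost sure convergence and an $O(T^{-1/2})$ rate for a stationarity measure at averaged linear weights, with no assumption on the trajectory.

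## I. Introduction

Many regression problems ask for a minimizer of the expected risk
$$f(w)=\mathbb E F(w,\xi),\qquad F(w,\xi)=\tfrac12\big(y-\alpha^Th(x;\theta)\big)^2, \tag{1}$$
where $\xi=(x,y)$ is a random sample, $w=(\alpha,\theta)\in\mathbb R^p\times\mathbb R^q$, and $h$ is a feature map. The problem is *separable*: it becomes linear least squares once $\theta$ is fixed. Variable projection [2] exploits this structure in batch optimization, and slimTrain [3] does so with sampled data.

Gan, Su and Chen [1] proposed SepSA, which follows each RLS step in $\alpha$ by an SGD step in $\theta$ on the same sample. Adapting the analysis of Xu and Yin [4], their Theorem 1 states that $\mathbb E|\nabla f(w_k)|\to0$. It assumes that the running feature covariance $H_k$ has eigenvalues bounded away from zero, and that reusing the sample causes a bias of the order of the step size. The algorithm enforces neither property. If features vanish or become collinear, $\lambda_{\min}(H_k)$ can be of order $1/k$.

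General results on preconditioned SGD do not reach this regime. Suppose $\lambda_{\min}(H_k)\gtrsim k^{-a}$. With steps $1/k$, the convergence theorem of Leluc and Portier [5] needs $a<1/2$. The bound of Surendran *et al.* [6] is $\tilde O(T^{a-1/2})$ after tuning the steps. Both concern globally smooth objectives. Other approaches change the method: Cénac *et al.* [7] regularize the Gauss–Newton matrix, and Lyu [8] stabilizes surrogate minimization by proximal terms or shrinking search regions. Galashov *et al.* [9] prove convergence of closed-form last-layer training in a continuous-time, infinite-width limit.

This paper makes three contributions.

- We prove last-iterate convergence of unmodified SepSA on the event that $\alpha_k$ is bounded, however degenerate the features become (Theorem 1).
- We prove an $O(T^{-1/2})$ bound and almost sure convergence for a safeguarded version. The constants do not depend on the conditioning of the features (Theorem 2).
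- We show that the boundedness condition in Theorem 1 cannot be deleted (Theorem 3).

Section II states the algorithm. Section III proves Theorems 1 and 2, and Section IV gives the example.

## II. The Separable Framework and the Online Algorithm

We write $|\cdot|$ for Euclidean and operator norms, and $|z|_A^2=z^TAz$. Let $G(\theta)=\mathbb E[hh^T]$ and $\phi(\theta)=\mathbb E[yh]$, so that $\nabla_\alpha f=G(\theta)\alpha-\phi(\theta)$.

The step sizes $\gamma_k,\beta_k>0$ are deterministic, with $\gamma_k$ nonincreasing and $\gamma_1\le1/2$. Set $\gamma_0=\gamma_1/(1-\gamma_1)$ and
$$h_k=h(x_k;\theta_{k-1}),\qquad e_k=y_k-\alpha_{k-1}^Th_k,\qquad B_k=\gamma_kH_k^{-1}.$$

**Algorithm 1** (SepSA with radius $R\in[1,\infty]$). Choose $|\alpha_0|\le R$, $\theta_0$ and $H_0\succ0$, and let $b_0=H_0\alpha_0$. For $k=1,2,\dots$:

1. Set $H_k=(1-\gamma_k)H_{k-1}+\gamma_kh_kh_k^T$ and $b_k=(1-\gamma_k)b_{k-1}+\gamma_ky_kh_k$.
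2. Let $\alpha_k$ minimize $Q_k(u)=\frac12u^TH_ku-b_k^Tu$ over $|u|\le R$.
3. Let $\tilde\alpha_k=\alpha_k$ if $\operatorname{tr}B_{k-1}\le R$, and $\tilde\alpha_k=\alpha_{k-1}$ otherwise.
4. Set $\theta_k=\theta_{k-1}-\beta_k\nabla_\theta F(\tilde\alpha_k,\theta_{k-1},\xi_k)$.

For $R=\infty$ we have $\tilde\alpha_k=\alpha_k=\alpha_{k-1}+B_kh_ke_k$. This is exactly the recursion (16), (23), (24) of [1]. For that recursion define
$$\Omega_R=\Big\{\sup_k|\alpha_k|\le R/2,\ \ \sup_k\operatorname{tr}B_k\le R\Big\}.$$
On $\Omega_R$, the runs with radius $R$ and radius $\infty$ coincide, and $\nabla Q_k(\alpha_k)=0$ for all $k$.

**Remark 1.** If $\gamma_k=1/(k+k_0)$, then $B_k^{-1}=B_{k-1}^{-1}+h_kh_k^T$. This is ordinary RLS, as in Algorithm 2 of [1]. Since $B_k\preceq B_0$, the union of the events $\Omega_R$ is then $\{\sup_k|\alpha_k|<\infty\}$.

**Remark 2.** The global smoothness assumed in [1] holds for (1) only if $f$ does not depend on $\theta$. Indeed, if $G(\theta)\alpha-\phi(\theta)$ is Lipschitz in $\theta$ uniformly in $\alpha$, then $G$ is constant. The same argument for $\nabla_\theta f=-\phi'(\theta)^T\alpha$ makes $\phi$ affine. Since $|\phi|^2\le\mathbb Ey^2\operatorname{tr}G$, it is constant. The natural repair is to confine $\alpha_k$ to a bounded set. Theorem 1 shows that for ordinary RLS no further condition on the trajectory is then needed.

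## III. Convergence Analysis

### A. Global Convergence in the Nonconvex Case

ASSUMPTION 1. *The samples are i.i.d. For some $K\ge1$ we have $\mathbb E[y^2|x]\le K^2$ and $|h|\le K$. The Jacobian $J=\partial h/\partial\theta$ satisfies $|J|\le K$ and is $K$-Lipschitz in $\theta$.*

ASSUMPTION 2. *One of the following holds.*

*(a) Ordinary RLS: $\gamma_k=1/(k+k_0)$ with $k_0\ge1$, and $\beta_k/\gamma_k$ is bounded above and away from zero.*

*(b) General gains: $\sum\gamma_k=\infty$, $\sum\gamma_k^2<\infty$, and $\beta_k=\kappa\gamma_k$ for a constant $\kappa>0$.*

Case (a) contains every schedule that [1] allows for its Algorithm 2. For other gains, [1] permits a varying ratio and nonmonotone steps, which we do not cover.

In the lemmas and proofs of this section, $R$ is finite and $\beta_k/\gamma_k$ is bounded above and away from zero. Positive constants $c,C$ may depend on these bounds and on $p,K,R,H_0$. Let $\mathbb E_k$ be expectation given $\mathcal F_k=\sigma(\xi_1,\dots,\xi_k)$. Write $v_k=\nabla_\theta f(w_k)$ and $\Delta z_k=z_k-z_{k-1}$.

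**Remark 3.** On $\{|\alpha|\le R\}$, both $f$ and $\nabla f$ are bounded and Lipschitz. In particular, $\nabla_\theta f(\alpha,\cdot)$ has Lipschitz constant $L=K^2R(2R+1)$. Also $|\Delta\theta_k|\le C\gamma_k(1+|y_k|)$. The mixed derivative $M=\partial_\alpha\nabla_\theta f$ is bounded and Lipschitz in $\theta$. For $\alpha$ and $\alpha+z$ in the ball,
$$\big|\nabla_\theta f(\alpha+z,\theta)-\nabla_\theta f(\alpha,\theta)-M(\alpha,\theta)z\big|=\big|\mathbb E[(z^Th)J^Tz]\big|\le C|z|_{G(\theta)}. \tag{2}$$

The first lemma is a standard variant of Lemma 1 in [1].

**Lemma 1.** *Let $\sum\gamma_k=\infty$, $z_k\ge0$ and $\sum\gamma_kz_{k-1}<\infty$. If $|\Delta z_k|\le C\gamma_k+\mu_k$ and $\sum\mu_k$ converges, then $z_k\to0$.*

*Proof.* If $z_k\ge3\varepsilon$ for a large $k$, then $z_j\ge\varepsilon$ as long as $\sum_{i=k+1}^j\gamma_i\le\varepsilon/C$. The tail of $\sum\gamma_iz_{i-1}$ is then at least $\varepsilon^2/C$, which is impossible for large $k$. ∎

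The second is a weighted form of the classical regret and log-determinant estimates for least squares [10], [11]. Define
$$D_k(u)=Q_k(u)-Q_k(\alpha_k),\qquad F_k(u)=F(u,\theta_{k-1},\xi_k),\qquad \nu_k=h_k^TB_kh_k,$$
and the bias $r_k=\mathbb E_{k-1}\nabla_\theta F(\tilde\alpha_k,\theta_{k-1},\xi_k)-v_{k-1}$.

**Lemma 2.** *For $|u|\le R$ we have $D_k(u)\ge\frac12|u-\alpha_k|^2_{H_k}$, and*
$$D_k(u)\le(1-\gamma_k)D_{k-1}(u)+\gamma_k\big(F_k(u)-F_k(\alpha_{k-1})\big)+\tfrac12\gamma_ke_k^2\nu_k, \tag{3}$$
$$|\Delta\alpha_k|^2\le|B_k|e_k^2\nu_k,\qquad |r_k|^2\le C\,\mathbb E_{k-1}\nu_k, \tag{4}$$
$$\nu_k\le\min\{1,\ \log\det H_k-\log\det H_{k-1}+2p\gamma_k\}. \tag{5}$$

*Proof.* The lower bound follows from the optimality condition $\nabla Q_k(\alpha_k)^T(u-\alpha_k)\ge0$. Up to an additive constant, $Q_k=(1-\gamma_k)Q_{k-1}+\gamma_kF_k$. Hence (3) is an equality if its last term is replaced by $D_k(\alpha_{k-1})$. Optimality of $\alpha_{k-1}$ gives
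$$\tfrac12|\Delta\alpha_k|_{H_k}^2\le D_k(\alpha_{k-1})\le\gamma_ke_kh_k^T\Delta\alpha_k-\tfrac12|\Delta\alpha_k|_{H_k}^2\le\tfrac12\gamma_ke_k^2\nu_k.$$
This proves (3) and the first part of (4).

If $\operatorname{tr}B_{k-1}>R$, then $r_k=0$. Otherwise $B_k\preceq2B_{k-1}\preceq2RI$, and Cauchy–Schwarz gives $|r_k|^2\le C\mathbb E_{k-1}|\Delta\alpha_k|^2$. Since $\nu_k$ does not involve $y_k$, we have $\mathbb E_{k-1}[e_k^2\nu_k]\le C\mathbb E_{k-1}\nu_k$. This completes (4).

Finally, $(1-\gamma_k)^p\det H_{k-1}=(1-\nu_k)\det H_k$, which implies (5). ∎

The next lemma takes the place of an eigenvalue assumption. It limits how far the current covariance can exceed the accumulated one. Let
$$X_k(\varepsilon)=\operatorname{tr}\big((H_k+\varepsilon I)^{-1}G(\theta_k)\big).$$

**Lemma 3.** *(i) Let $W$ be $\mathcal F_{k-1}$-measurable with $0\prec W\preceq\psi I$ and $\psi\le R$. Put $W^+=(W^{-1}+h_kh_k^T)^{-1}$ and $\ell=\operatorname{tr}(WG(\theta_{k-1}))$. Then*
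$$\mathbb E_{k-1}\operatorname{tr}(W^+G(\theta_k))\le\ell-c\ell^2+C(\gamma_k^2\psi)^{2/3}.$$
*(ii) If $\sum_{i=j+1}^k\gamma_i\ge1/8$ and $\gamma_j\le\varepsilon\le1$, then $\mathbb EX_k(\varepsilon)\le C\varepsilon^{-1/3}$.*

*Proof.* Write $G=G(\theta_{k-1})$. The matrix inversion lemma gives
$$\mathbb E_{k-1}\operatorname{tr}(W^+G)\le\ell-\frac{\operatorname{tr}((WG)^2)}{1+RK^2}\le\ell-c\ell^2.$$
Since $h$ is Lipschitz,
$$\sqrt{\operatorname{tr}(W^+G(\theta_k))}\le\sqrt{\operatorname{tr}(W^+G)}+K\sqrt\psi\,|\Delta\theta_k|.$$
Moving $\theta$ thus adds at most $C\gamma_k\sqrt{\psi\ell}+C\gamma_k^2\psi$ in conditional mean. Young's inequality gives (i).

For (ii), note that $H_i+\varepsilon I\succeq(1-\gamma_i)(H_{i-1}+\varepsilon I+\gamma_ih_ih_i^T)$. Apply (i) with $W=\gamma_i(H_{i-1}+\varepsilon I)^{-1}$ and $\psi=\gamma_i/\varepsilon$. By Jensen's and Young's inequalities, $z_i=\mathbb EX_i(\varepsilon)$ satisfies
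$$z_i\le z_{i-1}-c\gamma_iz_{i-1}^2+C\gamma_i\varepsilon^{-2/3}\qquad(i>j).$$
Above a threshold $C'\varepsilon^{-1/3}$ the sequence decreases, with $1/z_i\ge1/z_{i-1}+c\gamma_i/2$. If it stays above the threshold throughout, then $z_k\le16/c$. Once below the threshold, it can never exceed it by more than $C\varepsilon^{1/3}$. ∎

**Theorem 1.** *Under Assumptions 1 and 2, the unmodified recursion (radius $\infty$) satisfies, for every finite $R$,*
$$\lim_{k\to\infty}\mathbb E\big[\mathbf 1_{\Omega_R}|\nabla f(w_k)|^2\big]=0.$$
*In particular, for ordinary RLS, $\nabla f(w_k)\to0$ in probability on $\{\sup_k|\alpha_k|<\infty\}$.*

*Proof.* Enlarge $R$ so that $R\ge\max\{1,2|\alpha_0|,\operatorname{tr}B_0\}$, and work with the run of radius $R$. Its gradients are bounded, so convergence in probability on $\Omega_R$ suffices.

Lemma 1 cannot be applied to $|\nabla f(w_k)|^2$, because $\alpha_k$ may move much faster than $\gamma_k$. Instead we first find an almost stationary point with nearly the same predictions as $w_k$. We then show that a large gradient at $w_k$ would force $\alpha$ out of the ball, either shortly after time $k$ or shortly before it.

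**Step 1: a reference point.** We claim that there are random $a_k$ with $|a_k|\le R$ such that, in probability on $\Omega_R$,
$$\varsigma_k:=|\nabla f(a_k,\theta_k)|+|\alpha_k-a_k|_{H_k}+|\alpha_k-a_k|_{G(\theta_k)}\to0. \tag{6}$$
It suffices to treat the first two terms. The square of the third is at most $X_k(\varepsilon)(|\alpha_k-a_k|_{H_k}^2+C\varepsilon)$, and we may use Lemma 3(ii), letting $k\to\infty$ and then $\varepsilon\to0$.

In case (b), take $a_k=\bar\alpha_k$ from Theorem 2, whose proof is independent of this one. Since $|\bar\alpha_k|\le R/2$ on $\Omega_R$, the claim follows from that theorem and (14).

In case (a), let $\ell_k=\operatorname{tr}(B_kG(\theta_k))$. Summing Lemma 3(i) gives
$$\sum\mathbb E\ell_k^2\le C\Big(1+\sum\gamma_k^{4/3}\Big)<\infty.$$
Let $\sigma$ be the first $k$ with $|H_k^{-1}b_k|>R$. Work on $\{\sigma\ge k\}$ and write $B=B_{k-1}$, $g=\nabla_\alpha f(w_{k-1})$. The unconstrained step is $\delta=(1-\nu_k)Bh_ke_k$. Since $\nu_k\le\min\{|h_k|_B,|h_k|_B^2\}$,
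$$g^T\mathbb E_{k-1}\delta\le-|g|_B^2+C|g|_B\ell_{k-1},\qquad \mathbb E_{k-1}|\delta|^2_{G(\theta_{k-1})}\le C\ell_{k-1}^2.$$
Also $B\succeq c\gamma_kI$, and $f(\alpha_k,\theta_{k-1})\le f(\alpha_{k-1}+\delta,\theta_{k-1})+C\mathbf 1_{\sigma=k}$. By (4) and the descent lemma, the step in $\theta$ changes $f$ in conditional mean by at most
$$-\beta_k|v_{k-1}|^2+C\gamma_k\sqrt{\ell_{k-1}}+C\gamma_k^2.$$
Therefore
$$\mathbb E_{k-1}f(w_k)\le f(w_{k-1})-c\gamma_k|\nabla f(w_{k-1})|^2+C\big(\ell_{k-1}^2+\gamma_k^{4/3}+\mathbb E_{k-1}\mathbf 1_{\sigma=k}\big).$$

Summing up to $\sigma$ shows that $\sum_jj^{-1}\mathbb E[\mathbf 1_{\Omega_R}|\nabla f(w_j)|^2]<\infty$. Hence there are deterministic $j_k\le k$ with $j_k/k\to1$ along which these expectations tend to zero. Take $a_k=\alpha_{j_k}$. The differences $\theta_k-\theta_{j_k}$, $H_k-H_{j_k}$ and $b_k-b_{j_k}$ tend to zero in mean. On $\Omega_R$,
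$$H_k(a_k-\alpha_k)=(H_k-H_{j_k})a_k-(b_k-b_{j_k}).$$
This proves (6).

By (6), $\nabla_\alpha f(w_k)=\nabla_\alpha f(a_k,\theta_k)+G(\theta_k)(\alpha_k-a_k)$ tends to zero in probability on $\Omega_R$. It remains to treat $v_k$.

**Step 2: a two-sided identity.** Fix a large $k$. Put
$$\Pi_j=\prod_{i=1}^j(1-\gamma_i)^{-1},\qquad t_j=\Pi_j/\Pi_k-1,\qquad \omega_j=\Delta t_j=\gamma_j(1+t_j).$$
Let $\sum_{i:k\to j}$ mean $\sum_{i=k+1}^j$ if $j\ge k$, and $-\sum_{i=j+1}^k$ otherwise. For fixed $z$,
$$\Pi_i\nabla Q_i(z)-\Pi_{i-1}\nabla Q_{i-1}(z)=\Pi_i\gamma_i\nabla F_i(z).$$
Sum this with $z=\alpha_j$. Writing $\delta_j=\alpha_j-\alpha_k$, we obtain on $\Omega_R$
$$H_k\delta_j=-\sum_{i:k\to j}\omega_i\nabla F_i(\alpha_j). \tag{7}$$
Let $j_*$ be the first index with $t_{j_*}\ge-1/2$, and let $\gamma_*=\gamma_{j_*}$. Then $\gamma_*\to0$ as $k\to\infty$, and on $\Omega_R$
$$H_k\succeq\tfrac12H_{j_*}\succeq\frac{\gamma_*}{2R}I. \tag{8}$$

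**Step 3: estimates on all short windows.** Let $\eta=1/100$ and $\tau_0\le1/4$. For each dyadic $\tau\in[\sqrt{\gamma_*},\tau_0]$, consider the deterministic window $\mathcal I=\{j:|t_j|\le\tau\}$, with first element $i_0$. In it, $\omega_i\asymp\gamma_i\le\tau^2$, and the step sizes sum to $O(\tau)$. For large $k$ we have $\sum_{i=j_*+1}^{i_0}\gamma_i\ge1/8$, so Lemma 3(ii) applies at $i_0$ with $\varepsilon=\tau^2$ and with $\varepsilon=\tau^{3/2}$.

Define the $p\times(p+1)$ matrices $\Psi(\theta)=(G(\theta),\phi(\theta))$ and $\Xi_i=h_i(h_i^T,y_i)-\Psi(\theta_{i-1})$. With sums starting at $i_0+1$, set
$$\Theta=\sum_{i\in\mathcal I}|\Delta\theta_i|,\qquad Z=\max_{j\in\mathcal I}\Big|(H_{i_0}+\tau^2I)^{-1/2}\sum_{i\le j}\omega_i\Xi_i\Big|,$$
$$Z'=\max_{j\in\mathcal I}\Big|\sum_{i\le j}(\Delta\theta_i+\beta_iv_{i-1})\Big|.$$
Then $\mathbb E\Theta^2\le C\tau^2$, and for $i\in\mathcal I$
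$$G(\theta_i)\preceq2G(\theta_{i_0})+2K^2\Theta^2I. \tag{9}$$
Doob's inequality gives
$$\mathbb EZ^2\le C\tau^3\,\mathbb E[X_{i_0}(\tau^2)+\Theta^2/\tau^2]\le C\tau^{7/3}.$$

The martingale part of $Z'$ has mean $O(\tau^{3/2})$. For its bias part, consider the $\mathcal F_{i_0}$-event $\{\operatorname{tr}B_{i_0}\le R\}$, which contains $\Omega_R$. On it, (5) gives
$$\sum_{i\in\mathcal I}\gamma_i\nu_i\le C\gamma_{i_0}\log(2/\gamma_{i_0})\le C\tau^{3/2}.$$
By (4) and Cauchy–Schwarz, $\mathbb E[\mathbf 1_{\Omega_R}Z']\le C\tau^{5/4}$.

Apply Markov's inequality and sum over the dyadic scales. On $\Omega_R$, outside an event of probability at most $C\tau_0^\eta$, the following hold at every scale:
$$\begin{gathered}X_{i_0}(\tau^2)\le\tau^{-2/3-\eta},\qquad X_{i_0}(\tau^{3/2})\le\tau^{-1/2-\eta},\\ \Theta\le\tau^{1-\eta},\qquad Z\le\tau^{7/6-\eta},\qquad Z'\le\tau^{5/4-\eta}.\end{gathered} \tag{10}$$

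From now on we argue pathwise on $\Omega_R$, assuming (10). Write $|z|_{(\varepsilon)}=|z|_{H_{i_0}+\varepsilon I}$. By (9), for $i\in\mathcal I$ and all $z$,
$$|z|_{G(\theta_i)}\le C\min\big\{\tau^{-1/3-\eta}|z|_{(\tau^2)},\ \tau^{-1/4-\eta}|z|_{(\tau^{3/2})}\big\}. \tag{11}$$
Since $\nabla F_i(\alpha)-\nabla_\alpha f(\alpha,\theta_{i-1})=\Xi_i(\alpha^T,-1)^T$, identity (7) gives, for $j\in\mathcal I$ and all $z$,
$$z^TH_k\delta_j=-\sum_{i:k\to j}\omega_iz^T\nabla_\alpha f(\alpha_j,\theta_{i-1})+O\big(\tau^{7/6-\eta}|z|_{(\tau^2)}\big). \tag{12}$$
Take $z=\delta_j$, and use $|z^T\nabla_\alpha f|\le C|z|_G$ and $H_{i_0}\preceq2H_k$. We get
$$|\delta_j|_{(\tau^{3/2})}^2\le C\tau^{3/4-\eta}|\delta_j|_{(\tau^{3/2})}+C\tau^{3/2}.$$
Solving this inequality and applying (11) yields
$$|\delta_j|_{G(\theta_i)}\le C\tau^{1/2-2\eta}\qquad(i,j\in\mathcal I). \tag{13}$$

**Step 4: a large gradient forces an exit.** Fix $\varepsilon_0\in(0,1)$ and suppose $|v_k|>\varepsilon_0$. We will choose a large $A\ge1$, then a small $\tau_0$, and derive a contradiction whenever $\varsigma_k$ is below a fixed positive threshold. Constants may now depend on $\varepsilon_0$, but not on $A$, $\tau_0$ or $k$.

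Put
$$\chi=\frac{\varepsilon_0}{2\sqrt p},\qquad \mu=\frac{\chi}{16R},\qquad M=M(w_k),\qquad N=M^TM+\mu^2I.$$
By (2), $v_k=M(\alpha_k-a_k)+O(\varsigma_k)$. Hence $|\alpha_k-a_k|_N\ge\varepsilon_0/2$ when $\varsigma_k$ is small. Diagonalize $H_k$ in an $N$-orthonormal basis. Some basis vector $u$, with a suitable sign, satisfies
$$H_ku=\lambda Nu,\qquad s_k\ge\chi,\qquad\text{where } s_j:=u^TN(\alpha_j-a_k).$$
We have $|Mu|\le1$, $c\le|u|\le1/\mu$, and $|s_j|\le C$ for all $j$. Also $\lambda\chi^2\le\varsigma_k^2$, and $\lambda\ge c\gamma_*$ by (8).

Choose the dyadic $\tau$ with $A\sqrt\lambda\le\tau<2A\sqrt\lambda$. For large $A$ and small $\varsigma_k$, it lies in $[\sqrt{\gamma_*},\tau_0]$. Since $|u|_{(\tau^2)}\le C\tau$, (11) and (13) give
$$|u^TG(\theta_i)\delta_j|\le C\tau^{7/6-3\eta}\le C\tau^{1.1}\qquad(i,j\in\mathcal I).$$
With $g=\nabla_\alpha f(w_k)$, we have the expansions
$$\nabla_\alpha f(\alpha_j,\theta_{i-1})=g+M^T(\theta_{i-1}-\theta_k)+G(\theta_{i-1})\delta_j+O(\Theta^2),$$
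$$\theta_{i-1}-\theta_k=-\sum_{l:k\to i-1}\beta_lv_{l-1}+O(Z').$$
Substituting them in (12) with $z=u$ gives
$$\lambda(s_j-s_k)=-t_ju^Tg+\sum_{i:k\to j}\omega_i\sum_{l:k\to i-1}\beta_l\,u^TM^Tv_{l-1}+O(\tau^{2.1}).$$

By (2) and (13), $v_l=M(\alpha_l-a_k)+O(\varsigma_k+\tau^{1/2-2\eta})$ for $l\in\mathcal I$. Also $\mu^2|u^T(\alpha_l-a_k)|\le\chi/8$. Thus, for small $\tau_0$ and $\varsigma_k$,
$$u^TM^Tv_l\ge s_l-\chi/4.$$

The double sum has nonnegative weights on both sides of $k$, because for $j<k$ the two signs cancel. Its indices $l-1$ lie between $k$ and $j$. The index $j$ itself has weight $O(\tau^4)$, and we move that term into the error. The remaining weights add up to at least $ct_j^2-C\tau^3$.

Choose the side of $k$ on which $-t_ju^Tg\ge0$, and move outward from $k$. If $s_l\ge\chi/2$ at all indices visited before $j$, then
$$s_j\ge\chi-CA^2\tau^{0.1}+cA^2t_j^2/\tau^2.$$
Choose $\tau_0$ with $CA^2\tau_0^{0.1}\le\chi/2$. By induction, the inequality holds up to the end of the window. There $|t_j|\ge\tau-C\tau^2\ge\tau/2$, so $s_j\ge cA^2/4$. For large $A$ this contradicts $|s_j|\le C$.

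By (6), it follows that $\limsup_k\mathbb P(\Omega_R,\ |v_k|>\varepsilon_0)\le C\tau_0^\eta$. Letting $\tau_0\to0$ completes the proof. ∎

**Remark 4.** In deep networks with smooth activations, the bounds on $h$ and $J$ may hold only on compact sets of $\theta$. Multiplying $h$ by a smooth cutoff shows that Theorem 1 then holds on each event $\Omega_R\cap\{\sup_k|\theta_k|\le R\}$.

### B. Convergence Rate and Complexity

Let $\bar L=12L$ and $\rho_k=\min\{1,\bar L\beta_k\}$. For any sequence $(z_j)$ define the moving average
$$\langle z\rangle_0=z_0,\qquad\langle z\rangle_k=(1-\rho_k)\langle z\rangle_{k-1}+\rho_kz_{k-1}.$$
The averaged weights $\bar\alpha_k=\langle\alpha\rangle_k$ are an output only and do not affect training.

Stationarity in $\alpha$ over the ball is measured by $\Gamma(\alpha,\theta)=\max_{|u|\le R}\nabla_\alpha f^T(\alpha-u)$. With $\hat y=\alpha^Th$, we have $\alpha^T\nabla_\alpha f=\mathbb E[\hat y(\hat y-y)]\ge-K^2/4$. Hence
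$$\Gamma\ge(R-|\alpha|)|\nabla_\alpha f|,\qquad \Gamma\ge R|\nabla_\alpha f|-K^2/4. \tag{14}$$
Set
$$\mathcal G_k=\Gamma(\bar\alpha_k,\theta_k)^2+|\nabla_\theta f(\bar\alpha_k,\theta_k)|^2+|\alpha_k-\bar\alpha_k|_{H_k}^2.$$

**Theorem 2.** *Under Assumption 1, run Algorithm 1 with $R<\infty$ and $\beta_k=\kappa\gamma_k$. For every $T$,*
$$\sum_{k=1}^T\gamma_k\,\mathbb E\mathcal G_{k-1}\le C\Big(1+\sum_{k=1}^T\gamma_k^2\Big), \tag{15}$$
*where $C$ depends only on $p,K,R,\kappa,H_0$. Under Assumption 2(b), $\mathbb E\mathcal G_k\to0$, and both $\Gamma(\bar\alpha_k,\theta_k)$ and $\nabla_\theta f(\bar\alpha_k,\theta_k)$ tend to zero almost surely.*

Merit functions containing averaged gradients appear in [12], and regret bounds are combined with moving averages in [13]. Here we use $\bar\alpha_k$ as the comparator in (3). Its regret then cancels the increase of an averaged model of $f$.

*Proof.* With averages taken over the index $j$, define
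$$\bar\theta_k=\langle\theta_j\rangle_k,\quad d_k=\theta_k-\bar\theta_k,\quad m_k=\langle v_j\rangle_k,\quad n_k=\bar Ld_k+m_k,\quad \bar D_k=D_k(\bar\alpha_k),$$
$$U_k=\langle|\theta_j-\bar\theta_k|^2\rangle_k,\qquad S_k=\tfrac12\langle|\alpha_j-\bar\alpha_k|^2_{G(\theta_k)}\rangle_k,$$
$$Y_k=\langle f(w_j)+v_j^T(\theta_k-\theta_j)\rangle_k.$$
The descent lemma and the quadratic dependence of $f$ on $\alpha$ give
$$Y_k\ge f(\bar\alpha_k,\theta_k)+S_k-\tfrac L2(U_k+|d_k|^2). \tag{16}$$
Since $|d_k|^2\le2(|m_k|^2+|n_k|^2)/\bar L^2$, the function
$$V_k=Y_k+\frac{|m_k|^2}{2\bar L}+\kappa\bar L\bar D_k+LU_k+\frac{|n_k|^2}{\bar L}$$
is nonnegative.

Let $k_1$ be the last $k\le T$ with $\bar L\beta_k>1$, or $0$ if there is none. The terms $k\le k_1$ of (15) are at most $C\gamma_k^2$, because $\mathcal G_k$ is bounded. Also $\mathbb EV_{k_1}\le C$, since the averages at time $k_1$ consist of one term. Now take $k>k_1$, so that $\rho_k=\bar L\beta_k$. Below, step sizes without an index refer to time $k$, and other quantities without an index refer to time $k-1$.

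We have $Y_k=(1-\rho)Y+\rho f(w)+m_k^T\Delta\theta_k$. The vector $m_k=m+\rho(v-m)$ is bounded and $\mathcal F_{k-1}$-measurable, and $\mathbb E_{k-1}\Delta\theta_k=-\beta(v+r_k)$. The terms $\beta m^Tv$ cancel, leaving
$$\mathbb E_{k-1}\Delta\Big(Y_k+\frac{|m_k|^2}{2\bar L}\Big)\le\rho(f(w)-Y)-\tfrac\beta2|m|^2+\tfrac\beta2|r_k|^2+C\gamma^2.$$
By convexity, $D_{k-1}(\bar\alpha_k)\le\bar D$. Apply (3) to the $\mathcal F_{k-1}$-measurable point $\bar\alpha_k=\bar\alpha+O(\gamma)$:
$$\kappa\bar L\,\mathbb E_{k-1}\Delta\bar D_k\le-\rho\bar D+\rho\big(f(\bar\alpha,\theta)-f(w)\big)+C\gamma\mathbb E_{k-1}\nu_k+C\gamma^2.$$
Next, $U_k=(1-\rho)U+\rho(1-\rho)|d|^2$. Finally, $n_k=(1-\rho)n-\rho\zeta_k$, where $\zeta_k=-\Delta\theta_k/\beta-v$ has conditional mean $r_k$ and bounded conditional second moment. Hence
$$\mathbb E_{k-1}|n_k|^2\le(1-\rho)|n|^2+\rho|r_k|^2+C\gamma^2.$$

Combine these four relations, using (4) and (16). The terms $f(w)$ cancel. The terms in $d$ add up to at most $\frac32\rho L|d|^2\le\frac\beta4(|m|^2+|n|^2)$. Therefore
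$$\mathbb E_{k-1}\Delta V_k\le-c\gamma\big(\bar D+S+U+|m|^2+|n|^2\big)+C\big(\gamma^2+\gamma\mathbb E_{k-1}\nu_k\big). \tag{17}$$
Since $\log\det H_k$ is bounded above and $\gamma_k$ is nonincreasing, summation by parts in (5) gives $\sum_{k\le T}\gamma_k\nu_k\le C+2p\sum_{k\le T}\gamma_k^2$. Summing (17) thus bounds the $\gamma$-weighted expected sums of $\bar D,S,U,|m|^2$ and $|d|^2$ by the right side of (15).

It remains to bound $\mathcal G_k$. Averaging (2) around $\bar\alpha_k$ removes its linear term, so
$$|\nabla_\theta f(\bar\alpha_k,\theta_k)|^2\le C\big(|m_k|^2+U_k+|d_k|^2+S_k\big).$$
For $\Gamma$, let $\mathcal E_k=(H_k,b_k)-\Psi(\bar\theta_k)$, where $\Psi=(G,\phi)$. Since $\Psi$ is Lipschitz and $\Delta\bar\theta_k=\rho d$,
$$\mathcal E_k=(1-\gamma)\mathcal E+\gamma\Xi_k+O(\gamma|d|).$$
The last term is $\mathcal F_{k-1}$-measurable, and $\Xi_k$ is the centered noise defined in Step 3. In Frobenius norm,
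$$\mathbb E_{k-1}|\mathcal E_k|^2\le(1-\gamma)|\mathcal E|^2+C\gamma|d|^2+C\gamma^2.$$
As $\mathbb E|\mathcal E_{k_1}|^2\le C$, the weighted expected sum of $|\mathcal E|^2$ obeys the same bound.

For $|u|\le R$, optimality of $\alpha_k$ gives
$$\nabla Q_k(\bar\alpha_k)^T(\bar\alpha_k-u)\le\bar D_k+C\bar D_k^{1/2}.$$
Also $|\nabla Q_k(\bar\alpha_k)-\nabla_\alpha f(\bar\alpha_k,\theta_k)|\le C(|\mathcal E_k|+|d_k|)$. Since $\Gamma$ is bounded, it follows that
$$\Gamma(\bar\alpha_k,\theta_k)^2\le C(\bar D_k+|\mathcal E_k|^2+|d_k|^2).$$
The last term of $\mathcal G_k$ is at most $2\bar D_k$. This proves (15).

Under Assumption 2(b), (15) gives $\sum\gamma_k\mathcal G_{k-1}<\infty$ almost surely. The first two terms of $\mathcal G_k$ change by at most $C\gamma_k(1+|y_k|)$ per step, and $\sum\gamma_k(|y_k|-\mathbb E|y|)$ converges almost surely. By Lemma 1 they tend to zero almost surely, and by boundedness also in mean. Finally, $\mathbb E|b_k|\le C$ and $\mathbb E\sup_{|u|\le R}|Q_k(u)-Q_{k-1}(u)|\le C\gamma_k$. Thus $|\Delta\mathbb E\bar D_k|\le C\gamma_k$, and Lemma 1 gives $\mathbb E\bar D_k\to0$. ∎

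With $\gamma_k=T^{-1/2}$ and $T\ge4$, Theorem 2 gives
$$\frac1T\sum_{k<T}\mathbb E\mathcal G_k\le\frac C{\sqrt T}.$$
This is the order known for SGD on globally smooth nonconvex functions [14]. We note three further consequences.

- By (14), the same rate holds for $|\nabla f(\bar\alpha_k,\theta_k)|^2$ along the unmodified recursion, on the event that the bounds defining $\Omega_R$ hold up to time $T$.
- If in addition $H_k\succeq\lambda I$, as assumed in [1], then $|\alpha_k-\bar\alpha_k|^2\le\mathcal G_k/\lambda$. The rate then holds at $w_k$ itself.
- Under Assumption 2(b), the safeguarded run satisfies $\limsup_k|\nabla f(\bar\alpha_k,\theta_k)|\le K^2/(4R)$ almost surely. Any accuracy for the unconstrained problem is therefore attainable without assumptions on the trajectory.

## IV. A Divergent Example

**Theorem 3.** *There is a model with $p=q=2$ satisfying Assumption 1, with an initialization and steps satisfying both cases of Assumption 2, for which the unmodified recursion has $\mathbb E|\nabla f(w_k)|\to\infty$.*

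*Proof.* Notation in this proof is local. Write $\alpha=(a,z)$ and $\theta=(s,u)$. Let $x$ be uniform on $\{1,2,3,4\}$, with the following features and labels.

| $x$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| $h$ | $(1,0)$ | $(s,0)$ | $(0,s^{12})$ | $(0,u)$ |
| $y$ | $1$ | $0$ | $1$ | $\pm1$, equally likely |

Outside $[-1,1]^2$, extend the features smoothly with compact support. Count time from a large $k_0$, with $\gamma_k=1/k$ and $\beta_k=1/(5k)$. Start at
$$(a,z)=(1,k_0^{0.4}),\qquad(s,u)=(k_0^{-0.05},0),\qquad B^{-1}=\operatorname{diag}(k_0,1).$$
The matrix $B_k^{-1}=\operatorname{diag}(A_k,A_k')$ stays diagonal. Let $\sigma$ be the first $k$ at which one of the following fails:
$$\tfrac12\le k^{0.05}s_k\le2,\qquad k^{0.35}\le z_k\le k^{0.45},\qquad|u_k|\le k^{-0.48}. \tag{18}$$
We show that $\mathbb P(\sigma=\infty)\to1$ as $k_0\to\infty$. Constants below do not depend on $k_0$.

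For $k_0<k\le\sigma$, put $\varrho=\beta_kz_{k-1}^2\in[ck^{-0.3},k^{-0.1}]$ and $U_k=\sqrt k\,u_k$. When $x_k=4$,
$$u_k=(1-\beta_kz_k^2)u_{k-1}+\beta_kz_ky_k,\qquad|\Delta z_k|\le2|u_{k-1}|. \tag{19}$$
Otherwise $u$ does not move. Since $|U_{k-1}|\le k^{0.02}$,
$$\Delta U_k=\mathbf 1_{x_k=4}\big(-\varrho U_{k-1}+\sqrt{\varrho/5}\,y_k\big)+O(\varrho),\qquad|\Delta U_k|\le C\sqrt\varrho.$$
Taylor expansion gives
$$\mathbb E_{k-1}U_k^{200}\le(1-50\varrho)U_{k-1}^{200}+C\varrho(1+|U_{k-1}|^{199})\le U_{k-1}^{200}+C.$$
So $\mathbb EU_{k\wedge\sigma}^{200}\le Ck$. The probability that the third condition of (18) fails at $\sigma$ is therefore at most $C\sum_{k>k_0}k^{-3}$.

By the Kolmogorov and Hájek–Rényi maximal inequalities, the following hold for all $k\ge k_0$ with probability tending to one. Sums start at $k_0+1$.
$$k_0+\sum_{i\le k}\mathbf 1_{x_i=1}\ge\frac k5,\qquad\Big|\sum_{i\le k}\frac{\mathbf 1_{x_i=2}-1/4}{i}\Big|\le1,$$
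$$k_0^{0.4}+\sum_{i\le k}\mathbf 1_{x_i=3}\,i^{-0.6}\ge\frac{k^{0.4}}2,\qquad\Big|\sum_{i\le k\wedge\sigma}\mathbf 1_{x_i=4}\,u_{i-1}y_i\Big|\le k^{0.1}.$$
On this event, for $k\le\sigma$,
$$0\le1-a_k=A_k^{-1}\sum_{i\le k}\mathbf 1_{x_i=2}\,s_{i-1}^2\le Ck^{-0.1}.$$
A sample with $x_k=2$ multiplies $s$ by $1-\beta_ka_k^2$. A sample with $x_k=3$ multiplies it by $1+O(\beta_kz_ks_{k-1}^{10})$. Hence
$$\Delta\log s_k=-\frac{\mathbf 1_{x_k=2}}{5k}+O(k^{-1.05}).$$
Summing shows that the first condition of (18) holds at $k$ when $k_0$ is large.

Also $1\le A_k'\le Ck^{0.04}$, and
$$A_k'z_k=k_0^{0.4}+\sum_{i\le k}\big(\mathbf 1_{x_i=3}\,s_{i-1}^{12}+\mathbf 1_{x_i=4}\,u_{i-1}y_i\big)\asymp k^{0.4}.$$
Thus $ck^{0.36}\le z_k\le Ck^{0.4}$, so the second condition holds too. We may therefore fix $k_0$ with $\mathbb P(\sigma=\infty)\ge1/2$.

On $\{\sigma\ge k\}$, with conditional probability at least $1/8$ we have $x_k=4$ and $y_ku_{k-1}\ge0$. Then (19) gives $|u_k|\ge\beta_kz_k$, and
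$$|\partial_uf(w_k)|=\tfrac14z_k^2|u_k|\ge ck^{0.05}.$$
Hence $\mathbb E|\nabla f(w_k)|\ge ck^{0.05}$. ∎

## V. Conclusion

For bounded smooth features, the last iterate of SepSA with ordinary RLS approaches stationarity in probability whenever the linear weights stay bounded. Without that condition its expected gradient norm can diverge. Nondegeneracy of the features and a bias bound are not needed. With forgetting and safeguards, the method attains the usual nonconvex SGD rate with no condition on its trajectory. Our almost sure statement concerns the averaged linear weights, and we leave open whether the convergence in Theorem 1 is also almost sure.
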